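# One Exact Observation Can Destroy the Consistency of Maximum Likelihood in a Mixture Model

Claude

*Autonomous unpublished manuscript*

A sample of size $m$ from a mixture with known kernel is supplemented by $n$ exact observations from the mixing distribution. We construct a kernel on a countable set for which maximum likelihood is strongly consistent at every mixing distribution if $n=0$, but almost surely inconsistent at a geometric mixing distribution for each fixed $n\geq1$. For several classes of kernels we determine exactly which sequences $n=n_m\ge1$ always preserve consistency. The condition is $m=o(n)$ for the class of all kernels bounded in the parameter, $m=O(n)$ for the continuous ones, and $n\to\infty$ for those on discrete parameter spaces. We also show that the sieve theorem of van der Vaart and Wellner needs an additional hypothesis, and find the necessary and sufficient one.

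*Key words and phrases:* mixture model, maximum likelihood, inconsistency, sieves.

## 1. Introduction

Let $X_1,X_2,\dots$ be a sample from the density $p(x\mid\eta)=\int p(x\mid z)\,d\eta(z)$, and suppose that the maximum likelihood estimator of $\eta$ is consistent, whatever $\eta$ may be. An independent sample $Z_1,Z_2,\dots$ from $\eta$ itself also has a consistent maximum likelihood estimator, the empirical distribution $\hat\eta_n$. When both samples are available one maximizes

$$L(\gamma)=\Lambda(\gamma)\prod_{j=1}^n\gamma\{Z_j\},\qquad \Lambda(\gamma)=\prod_{i=1}^m p(X_i\mid\gamma).$$

Both factors are log-concave in $\gamma$, and each has its maximum near $\eta$. It is natural to expect that a maximizer $\tilde\eta=\tilde\eta_{m,n}$ of their product is near $\eta$ as well.

This is false already for $n=1$. In our first example the estimator based on the $X_i$ is strongly consistent at every $\eta$. Yet if $\eta\{y\}=2^{-y}$ for $y=1,2,\dots$ and one exact observation is added, then almost surely

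$$\tilde\eta_{m,1}\{y\}\to0\qquad\text{for every integer } y>Z_1 .$$

Two further examples treat $n=o(m)$ and $n$ proportional to $m$. The three examples match the sufficient conditions in Theorem 3.1, and thus settle, for the classes of kernels listed there, when consistency survives the addition of exact data.

Van der Vaart and Wellner [11] called this model an upgraded mixture model. They proved consistency as $m\to\infty$ by extending the argument of Pfanzagl [8] for the estimator of Kiefer and Wolfowitz [4]. Besides identifiability and a measurability condition, they need $\gamma\mapsto p(x\mid\gamma)$ to be continuous at $\eta$ and upper semicontinuous at every subprobability measure, for almost all $x$. We note that identifiability and semicontinuity suffice. The examples show that one cannot go further and assume only consistency in the pure mixture model, even together with continuity at every probability measure. In Section 5 we turn to Theorem 3.2 of [11], on sieves. As stated, it fails for the normal location kernel whenever $\eta$ has infinite second moment.

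Vardi and Zhang [12] and van der Vaart [10] prove efficiency of $\tilde\eta$ for particular kernels or under regularity conditions, and Bickel and Ritov [2] construct other efficient estimators. Inconsistent maximum likelihood estimators are classical; see Bahadur [1] and Le Cam [5]. From that literature we borrow the device of parameters that fit any given finite sample better than the truth. What appears to be new here is that two samples, each giving a consistent estimator at every parameter, give an inconsistent one together, although the added data are exact draws from the parameter itself. Our kernels are constructed for this purpose.

## 2. Existence and Likelihood Equations

Throughout, $\mathscr Z$ is a locally compact separable metric space, and $p(x\mid z)$ is a jointly measurable probability density with respect to a $\sigma$-finite measure $\mu$ on $\mathscr X$, with

$$F(x)=\sup_z p(x\mid z)<\infty\qquad\text{for every }x.$$

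The set $\mathscr H$ of subprobability measures is compact and metrizable under vague convergence, written $\Rightarrow$. Vague convergence to a probability measure implies weak convergence. We write $P_\eta$ for the law of $X_1$, $\mathbb P_m$ for the empirical distribution of the $X_i$, and $\bar\eta=\tilde\eta_{m,0}$ for a maximizer of $\Lambda$. Put $N=m+n$ and $n_z=\#\{j\le n:Z_j=z\}$. Almost sure statements refer to all choices of maximizers simultaneously.

Given $x_1,\dots,x_m$, say that $z'$ *dominates* $z$ if $p(x_i\mid z')\ge p(x_i\mid z)$ for all $i$. All our examples satisfy the following condition.

(E) For every $x_1,\dots,x_m$ there is a finite set $\mathscr Z_0$ such that each $z$ is dominated by a point of $\mathscr Z_0$.

This guarantees that $\tilde\eta$ exists. Indeed, the mass outside $\{Z_1,\dots,Z_n\}$ can be moved to $\mathscr Z_0$ without lowering $L$, which leaves a continuous function on a simplex. The maximum is almost surely positive, as $L((\eta+\hat\eta_n)/2)>0$.

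Write $\tilde p=p(\cdot\mid\tilde\eta)$, and for a function $h$ on $\mathscr X$ set

$$D[h]=\sum_{i=1}^m\frac{h(X_i)}{\tilde p(X_i)},\qquad D(z)=D[p(\cdot\mid z)].$$

The next lemma adapts the gradient conditions of Lindsay [6] and a familiar argument for convex models (cf. van de Geer [9]). It includes the case $n=0$. We read $0/0$ as $0$.

**Lemma 2.1.** *Let $\tilde\eta$ maximize $L$, with $L(\tilde\eta)>0$. Then*

$$D(z)+n_z/\tilde\eta\{z\}\le N\quad\text{for every }z, \tag{2.1}$$

*with equality $\tilde\eta$-almost everywhere, in particular at the atoms of $\tilde\eta$. Furthermore $\Lambda(\tilde\eta)\ge e^{-n}\sup\Lambda$. If $\mu$ is counting measure on a countable set, then*

$$\|\tilde p-p(\cdot\mid\eta)\|_1^2\le4\|\mathbb P_m-P_\eta\|_1+2n/m. \tag{2.2}$$

*Proof.* The left side of (2.1) minus $N$ is the derivative of $\log L((1-s)\tilde\eta+s\delta_z)$ at $s=0$. It is therefore nonpositive, and its $\tilde\eta$-integral is zero.

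Integrating $D\le N$ with respect to $\gamma\in\mathscr H$ gives $\sum_i(u_i-1)\le n$ for $u_i=p(X_i\mid\gamma)/\tilde p(X_i)$. The bound on $\Lambda$ follows from $\log u\le u-1$.

For (2.2) take $\gamma=\eta$, and put $p=p(\cdot\mid\eta)$ and $\psi=(p-\tilde p)/(p+\tilde p)$. Since $2(u-1)/(u+1)\le u-1$, we have $\int\psi\,d\mathbb P_m\le n/(2m)$. On the other hand $|\psi|\le1$, and

$$\int\psi\,dP_\eta=\tfrac12\sum_x(p+\tilde p)\psi^2\ge\tfrac14\|p-\tilde p\|_1^2$$

by the Cauchy–Schwarz inequality. ∎

On a countable space $\|\mathbb P_m-P_\eta\|_1\to0$ almost surely. Moreover, by the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma,

$$\sup_x|\mathbb P_m\{x\}-P_\eta\{x\}|=O(m^{-2/5})\quad\text{almost surely}. \tag{2.3}$$

## 3. Consistency

Call a kernel *consistent* if $\tilde\eta_{m,n}$ exists for all samples, and $\bar\eta\Rightarrow\eta$ almost surely under every probability measure $\eta$. Call a sequence of positive integers $n_m$ *safe* for a class of kernels if $\tilde\eta_{m,n_m}\Rightarrow\eta$ almost surely, for every consistent kernel in the class and every $\eta$. Continuity properties of a kernel refer to $z\mapsto p(x\mid z)$, for every $x$.

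**Theorem 3.1.** *Under the conventions of Section 2, the sequence $n_m$ is safe*

*(i) for all kernels, or for the lower semicontinuous kernels, if and only if $n_m/m\to\infty$;*

*(ii) for the upper semicontinuous kernels, or for the continuous kernels, if and only if $\liminf n_m/m>0$;*

*(iii) for the kernels on discrete spaces $\mathscr Z$, if and only if $n_m\to\infty$;*

*(iv) always, for the upper semicontinuous kernels that vanish at infinity.*

Part (iv) is a small extension of [11]. It rests on a lemma proved by the method of [8, 11], for which we need two conditions:

$$\limsup_{\gamma'\Rightarrow\gamma}p(x\mid\gamma')\le p(x\mid\gamma)\quad\text{for $\mu$-almost all $x$, for each }\gamma\in\mathscr H; \tag{3.1}$$

$$\mu\{x:p(x\mid\gamma)\ne p(x\mid\eta)\}>0\quad\text{for each }\gamma\in\mathscr H,\ \gamma\ne\eta. \tag{3.2}$$

**Lemma 3.2.** *Assume (3.1) and (3.2), and let $U$ be an open neighbourhood of $\eta$. Almost surely there are $\varepsilon>0$ and $k$ such that for all large $m$*

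$$\Lambda\big((\gamma+\eta')/2\big)\ge e^{\varepsilon m}\Lambda(\gamma)\quad\text{for all }\gamma\notin U,\ \eta'\in\{\eta,\hat\eta_k,\hat\eta_{k+1},\dots\}. \tag{3.3}$$

*Consequently, almost surely, $\tilde\eta_{m,n}\Rightarrow\eta$ as $m\to\infty$, uniformly in $n$, and $\gamma_m\Rightarrow\eta$ whenever $\Lambda(\gamma_m)\ge e^{-o(m)}\sup\Lambda$.*

*Proof.* By the strong law and Fubini's theorem, for almost every sequence $Z_1,Z_2,\dots$,

$$\underline p_k(x):=\inf_{n\ge k}p(x\mid\hat\eta_n)\uparrow p(x\mid\eta)\quad\text{for $P_\eta$-almost all }x.$$

Condition on such a sequence. For $\gamma\ne\eta$ let $\bar p_k(x)$ be the supremum of $p(x\mid\cdot)$ over the open ball of radius $1/k$ around $\gamma$. It is measurable for the completion of $P_\eta$, by the measurable projection theorem.

The functions $\log(\frac12+\frac12\underline p_k/\bar p_k)$ are at least $-\log2$. By (3.1) they increase almost everywhere to a limit that is at least $\frac12\log(p(\cdot\mid\eta)/p(\cdot\mid\gamma))$, which has positive expectation by (3.2). Hence one of them has positive expectation, and the strong law gives (3.3) on the corresponding ball. Finitely many such balls cover $\mathscr H\setminus U$.

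Since $\hat\eta_n$ maximizes the log-concave function $\prod_j\gamma\{Z_j\}$, (3.3) gives $L((\gamma+\hat\eta_n)/2)\ge e^{\varepsilon m}L(\gamma)$ for $n\ge k$. For $n<k$ it gives $L((\gamma+\eta)/2)\ge2^{-k}e^{\varepsilon m}L(\gamma)$. Thus eventually no $\gamma\notin U$ maximizes $L$. The last assertion is immediate from (3.3). ∎

*Proof of Theorem 3.1. Sufficiency.* Recall that $\hat\eta_n\Rightarrow\eta$ almost surely (Varadarajan's theorem; see Dudley [3]).

(i) By (2.1), $\tilde\eta\ge(n/N)\hat\eta_n$, and $n/N\to1$.

For the next two parts, apply (2.1) to $\bar\eta$ to get $\sum_i\tilde p(X_i)/p(X_i\mid\bar\eta)\le m$. The Cauchy–Schwarz inequality then gives, for every $\gamma$,

$$\frac1m\int D\,d\gamma\ge\bigg(\frac1m\sum_{i=1}^m\sqrt{\frac{p(X_i\mid\gamma)}{p(X_i\mid\bar\eta)}}\bigg)^2. \tag{3.4}$$

(ii) Define $\bar p_k$ as above, with balls around $\eta$. The portmanteau theorem shows that $\bar p_k\downarrow p(\cdot\mid\eta)$. Take $\gamma=\hat\eta_n$ in (3.4). Since $\bar\eta\Rightarrow\eta$, the lower limit of the average on the right is at least $\int(1\wedge\underline p_k/\bar p_k)^{1/2}dP_\eta$ for each $k$, hence at least $1$. Integrating the equality in (2.1) with respect to $\hat\eta_n$, we obtain

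$$\|\tilde\eta-\hat\eta_n\|_1^2\le\sum_z\frac{\hat\eta_n\{z\}^2}{\tilde\eta\{z\}}-1=\frac{m-\int D\,d\hat\eta_n}{n}=o(m/n).$$

(iii) By (3.4), $\int D\,d\bar\eta\ge m$. Integration of (2.1) with respect to $\bar\eta$ therefore gives $\sum_z\hat\eta_n\{z\}\bar\eta\{z\}/\tilde\eta\{z\}\le1$. By Fatou's lemma every limit point $\gamma\in\mathscr H$ of $\tilde\eta$ satisfies $\sum_z\eta\{z\}^2/\gamma\{z\}\le1$. By the Cauchy–Schwarz inequality this forces $\gamma=\eta$.

(iv) Extended by zero, the kernel is upper semicontinuous on the one-point compactification, so (3.1) holds. A consistent kernel satisfies (3.2), since $\bar\eta$ cannot have two limits under the same law. Apply Lemma 3.2.

*Necessity.* We use the consistent kernels of Section 4. If $n_m\not\to\infty$, then $n_m$ is constant along a subsequence, and Example 1 applies. If $n_m/m\to0$ along a subsequence, Example 2 gives a continuous kernel for which consistency fails on the event $\{Z_1=a\}$, of positive probability. If $n_m/m$ has a finite positive limit point, Example 3 gives a lower semicontinuous kernel for which it fails. ∎

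## 4. Examples

In the first two examples $\mu$ is counting measure, and distributions on $\mathscr X$ are identified with their densities. The kernels are bounded and continuous, so (3.1) fails only at measures of total mass less than one.

The two constructions share an idea. We add parameter points that imitate signed mixtures, but waste a tiny probability on a symbol of their own. The waste prevents the pure estimator from giving these points too much weight. An exact observation lowers $D$ at the point where the signed mixture is negative, and this outweighs the waste.

**Example 1 (One exact observation).** Let $\mathscr X=\mathscr Z=\mathbb Z\cup\mathbb N^2$ be discrete, where $\mathbb N=\{1,2,\dots\}$. An integer $y$ is observed with a geometric error: $p(x\mid y)=2^{x-y-1}$ for integers $x\le y$. For $(y,k)\in\mathbb N^2$ put $\varepsilon_k=2^{-7k}$ and

$$\nu_{y,k}=\frac32\sum_{j=1}^k\frac{2^{-j}}{1-2^{-k}}\delta_{y+j}-\frac12\delta_y,\qquad p(\cdot\mid(y,k))=(1-\varepsilon_k)\,p(\cdot\mid\nu_{y,k})+\varepsilon_k\delta_{(y,k)}.$$

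*This kernel is consistent. If $\eta\{y\}=2^{-y}$ for $y\in\mathbb N$, then for every fixed $n\ge1$, almost surely, $\tilde\eta_{m,n}\{x\}\to0$ for all integers $x>\max_{j\le n}Z_j$. For $n=1$, almost surely,*

$$\tilde\eta_{m,1}\Rightarrow\sum_{1\le y<Z_1}2^{-y}\delta_y+\tfrac43\,2^{-Z_1}\delta_{Z_1}. \tag{4.1}$$

*Existence.* The signed measure $\nu_{y,k}$ has total mass one. With $u=2^{-k}$, summing geometric series gives

$$p(y+i\mid\nu_{y,k})=\begin{cases}2^{i-2}u,& i\le0,\\ 2^{-i}(1-4^{i-1}u^2)/(1-u),&1\le i\le k,\\0,&i>k.\end{cases}$$

Thus the kernel consists of probability densities. After multiplication by $1-u^7$, the first two expressions are increasing in $u$ near $0$. Hence for fixed integers $x,y$ the sequence $p(x\mid(y,k))$ is eventually decreasing in $k$.

Given a sample, let $K$ exceed the absolute values of all integers and coordinates in it. Then $K$ dominates all integers $y$ with $|y|\ge K$ and all pairs $(y,k)$ with $y\ge K$. For each $y<K$, one pair $(y,k)$ dominates all later ones. This proves (E).

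We shall use two identities. Put $\kappa_k=(1-\varepsilon_k)/(1-2^{-k})$, so that $1\le\kappa_k\le2$ and $\kappa_k\to1$. Since $2p(x\mid y)-p(x+1\mid y)=1\{x=y\}$ for integers $x,y$,

$$2p(x\mid\gamma)-p(x+1\mid\gamma)=\gamma\{x\}-\frac12\sum_k(1-\varepsilon_k)\gamma\{(x,k)\}+\frac32\sum_{1\le y<x}2^{y-x}\sum_{k\ge x-y}\kappa_k\gamma\{(y,k)\}, \tag{4.2}$$

where the sums are empty for $x\le0$. Secondly,

$$D((y,k))=(1-\varepsilon_k)\int D\,d\nu_{y,k}+\varepsilon_kD[\delta_{(y,k)}]. \tag{4.3}$$

If $D(y)=N$, the integral in (4.3) is at most $N$. Write $G_y(\gamma)=\sum_k\gamma\{(y,k)\}$.

*The case $n=0$.* Let $\eta$ be arbitrary. By (2.2), $p(x\mid\bar\eta)\to p(x\mid\eta)$ for all $x$. Taking $x=(y,k)$ gives $\bar\eta\{(y,k)\}\to\eta\{(y,k)\}$. We prove by induction on $y\in\mathbb N$ that

$$\sum_k|\bar\eta\{(y,k)\}-\eta\{(y,k)\}|\to0. \tag{4.4}$$

Suppose that (4.4) holds below $y$ and fails at $y$. By Scheffé's lemma, $G_y(\bar\eta)\to G_y(\eta)+s$ along a subsequence, with $s>0$. Then (4.2) at $x=y$ shows that $\bar\eta\{y\}\to\eta\{y\}+s/2>0$. Thus eventually $D(y)=m$.

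At each atom $(y,k)$ of $\bar\eta$ we have $D((y,k))=m$, so (4.3) gives $D[\delta_{(y,k)}]\ge m$. This says that $\bar\eta\{(y,k)\}\le\mathbb P_m\{(y,k)\}/\varepsilon_k$. Hence

$$G_y(\bar\eta)\le\sum_k\mathbb P_m\{(y,k)\}/\varepsilon_k.$$

The right side is a sample mean with expectation $G_y(\eta)$, so the strong law contradicts $s>0$. This proves (4.4). Now (4.2) gives $\bar\eta\{x\}\to\eta\{x\}$ for all integers $x$, and the kernel is consistent.

*The case of fixed $n\ge1$.* Let $\eta$ be the geometric distribution, and put $w=\max_jZ_j$ and $G_y=G_y(\tilde\eta)$. No pair is ever observed. The distribution $P_\eta$ has geometric tails, so by (2.3)

$$\|\mathbb P_m-P_\eta\|_1=2\sum_x(P_\eta\{x\}-\mathbb P_m\{x\})^+=O(m^{-2/5}\log m).$$

By (2.2), the left side of (4.2) at $\gamma=\tilde\eta$ is therefore $2^{-x}+o(m^{-1/6})$, uniformly in $x\ge1$. Also $\tilde\eta\{(y,k)\}\to0$ for each pair, so $\sum_{k\ge j}\kappa_k\tilde\eta\{(y,k)\}=G_y+o(1)$ for fixed $y,j$. From (4.3) and Lemma 2.1,

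$$\tilde\eta\{y\}>0\ \text{ and }\ n_y=0\quad\text{imply}\quad G_y=0. \tag{4.5}$$

Take $k=\lfloor\frac16\log_2m\rfloor$, so that $\varepsilon_kN\to0$. The exact observation at $w$ forces $D(w)\le N-1$. If $w+1,\dots,w+k$ were all atoms of $\tilde\eta$, then (4.3) would give $D((w,k))\ge(1-\varepsilon_k)(N+\frac12)$. For large $m$ this exceeds $N$, contrary to (2.1).

Let $x$ be the first of these integers that is not an atom. By (4.5), $G_y=0$ for $w<y<x$. With $S=\sum_{1\le y\le w}2^yG_y$, equation (4.2) at this $x$ yields

$$2^{-x}+o(m^{-1/6})\le\tfrac32\,2^{-x}(S+o(1)).$$

As $2^{-x}\ge2^{-w}m^{-1/6}$, it follows that $\liminf S\ge\frac23$.

Now fix any $x>w$. If $x$ is an atom of $\tilde\eta$, then $G_x=0$, and (4.2) gives $\tilde\eta\{x\}\le2^{-x}(1-\frac32S)+o(1)$. Hence $\tilde\eta\{x\}\to0$.

Finally let $n=1$. Using (4.2) and (4.5) successively for $y=1,\dots,w-1$, we find that $G_y=0$ eventually and $\tilde\eta\{y\}\to2^{-y}$. Therefore $S=2^wG_w$ and $\tilde\eta\{w\}=2^{-w}+\frac12G_w+o(1)$. Since the total mass is one, $\tilde\eta\{w\}+G_w\le2^{1-w}+o(1)$, whence $\limsup S\le\frac23$. This proves (4.1). ∎

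**Example 2 (A vanishing fraction of exact observations).** *Let $r_m\to0$ be positive numbers and $0<\rho<1$. There are a consistent continuous kernel on a countable closed subset of $\mathbb R$, and points $a,b$ in this set, with the following property. Under $\eta=\rho\delta_a+(1-\rho)\delta_b$, almost surely,*

$$\tilde\eta_{m,n}\Rightarrow(1-\rho+\rho^2)\,\delta_a$$

*along every sequence with $m\to\infty$, $n\le r_mm$ and $n_a\ge1$.*

Thus for small $\rho$ nearly all the mass is moved to the wrong point.

*Construction.* Choose integers $M_1<M_2<\cdots$ such that $r_m\le4^{-l}$ for $m>M_l/2$. Partition $\mathbb N$ into blocks of sizes $M_1,M_2,\dots$. Let $q$ be the distribution giving mass $q_l=2^{-l}/M_l$ to each point of block $l$.

Enumerate the nonempty sets that lie within a single block as $R_1,R_2,\dots$. Put $d_k=q(R_k)$, and $\varepsilon_k=q_l^4$ if $R_k$ lies in block $l$. Then $d_k\to0$ and $\varepsilon_k\le d_k/8$. Let $\mathscr X$ consist of $0,1,2,\dots$ and further symbols $\alpha_k,\beta_k$, and set

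$$Q_k=q1_{R_k^c}+\tfrac12d_k(\delta_0+\delta_{\alpha_k}).$$

The space $\mathscr Z$ consists of $a=-1$, $b=0$, $b_k=1/k$ and $g_k=k+1$, for $k\in\mathbb N$. The kernel is

$$\begin{aligned}p(\cdot\mid a)&=\delta_0,&p(\cdot\mid b)&=(1-\rho)\delta_0+\rho q,\\ p(\cdot\mid g_k)&=Q_k+\varepsilon_k(\delta_{\beta_k}-\delta_0),\qquad&p(\cdot\mid b_k)&=(1-\rho)\delta_0+\rho Q_k.\end{aligned}$$

It is continuous, and extends continuously to $\mathscr Z\cup\{\infty\}$ by $p(\cdot\mid\infty)=q$. Given a sample, choose $j$ such that $R_j$ contains no observation. Then $b_j$ dominates $b_k$, and $g_j$ dominates $g_k$, for all large $k$. So (E) holds. The definitions give

$$D(b_k)=(1-\rho)D(a)+\rho D(g_k)+\rho\varepsilon_k\big(D(a)-D[\delta_{\beta_k}]\big). \tag{4.6}$$

*The case $n=0$.* Let $\eta$ be arbitrary, and let $\gamma$ be the weak limit of a subsequence of $\bar\eta$ on $\mathscr Z\cup\{\infty\}$. By (2.2), $p(\cdot\mid\gamma)=p(\cdot\mid\eta)$. Evaluation at $\beta_k$ and $\alpha_k$ shows that $\gamma$ and $\eta$ agree at every $g_k$ and $b_k$. Evaluation at $1$ then shows that

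$$\gamma-\eta=s\big((1-\rho)\delta_a+\rho\delta_\infty-\delta_b\big)\quad\text{for some }s\ge0.$$

If $s>0$, then eventually the isolated point $a$ is an atom of $\bar\eta$, and $D(a)=m$. At each atom $g_k$, (4.6) and $D(b_k)\le m$ give $D[\delta_{\beta_k}]\ge m$. Hence

$$\sum_k\bar\eta\{g_k\}\le\sum_k\mathbb P_m\{\beta_k\}/\varepsilon_k\to\sum_k\eta\{g_k\}.$$

But the left side tends to $\sum_k\eta\{g_k\}+\rho s$. So $s=0$, and the kernel is consistent.

*The upgraded case.* Now $P_\eta=(1-\sigma)\delta_0+\sigma q$ with $\sigma=\rho(1-\rho)$, and no $\alpha_k$ or $\beta_k$ is observed. By (2.2), $D(a)/m\to1$, and the masses $\tilde\eta\{b_k\}$ and $\tilde\eta\{g_k\}$ tend to zero for each $k$. Put

$$S=\rho\,\tilde\eta\{b,b_1,b_2,\dots\}+\tilde\eta\{g_1,g_2,\dots\}.$$

Then $\tilde p\le Sq$ on $\mathbb N$. Only finitely many $R_k$ contain $1$, so $\tilde p(1)=Sq(1)+o(1)$, and $S\to\sigma$.

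We first show that $\tilde\eta\{b\}\to0$. Let $l=l(m)$ be the least index with $M_l\ge2m$. Then $l\to\infty$ and, for large $m$, $r_m\le4^{1-l}$. The points of block $l$ that do not occur among the $X_i$ form a set $R_k$ with $d_k\ge2^{-l-1}$. For large $m$,

$$N\ge D(g_k)=D[q]+(\tfrac12d_k-\varepsilon_k)D(a)\ge D[q]+2^{-l-4}m.$$

Thus $D(b)=(1-\rho)D(a)+\rho D[q]\le N-\rho2^{-l-4}m$. By Lemma 2.1,

$$\tilde\eta\{b\}=\frac{n_b}{N-D(b)}\le2^{l+4}r_m/\rho\to0.$$

Next we show that for large $m$ no $b_k$ is an atom. It suffices to prove $D(b_k)<N$ for all $k$. Let $R_k$ lie in block $l$, now arbitrary.

If $q_l\ge m^{-1/3}$, then by (2.3), uniformly in such $k$,

$$D[q1_{R_k}]\ge m\mathbb P_m(R_k)/S=(1+o(1))md_k.$$

Consequently $D(b_k)-D(b)=\rho(\frac12d_kD(a)-D[q1_{R_k}])<0$.

If $q_l<m^{-1/3}$, then $\varepsilon_k<m^{-4/3}$. The exact observation at $a$ forces $D(a)\le N-1$, and (4.6) gives $D(b_k)\le N-(1-\rho)+Nm^{-4/3}<N$.

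It follows that $\tilde\eta\{g_1,g_2,\dots\}\to\sigma$ and $\tilde\eta\{a\}\to1-\sigma$. The mass on the $g_k$ escapes to infinity, which proves the claim. ∎

**Example 3 (Samples of comparable size).** Let $G\subset\mathbb R$ be a dense open set of Lebesgue measure at most $\frac12$, and let $\phi$ be the standard normal density. Choose $c\in(0,1]$ so that $f=\max(1_G,c\phi)$ has integral one. Then $f$ is lower semicontinuous and $0<f\le1$.

Let $\mathscr Z=[0,1]\times\{0,1\}$. Given $z=(t,\tau)$, take two independent measurements of $t$: a variable $V$ uniform on $(t,t+1)$, and a variable $Y$ with density $f(\cdot-t)$. The second is lost with probability $\tau/2$. With Lebesgue measure on the disjoint union of $\mathbb R^2$ and $\mathbb R$, the kernel is

$$p((v,y)\mid t,\tau)=(1-\tfrac\tau2)1_{(t,t+1)}(v)f(y-t),\qquad p(v\mid t,\tau)=\tfrac\tau2\,1_{(t,t+1)}(v).$$

*This kernel is lower semicontinuous and consistent. At every $\eta$ the upgraded estimator is strongly consistent if $m\to\infty$ and $n/m$ tends to $0$ or to $\infty$. Under $\eta=\frac12\delta_{(0,0)}+\frac12\delta_{(0,1)}$, almost surely, it does not converge to $\eta$ along any sequence with $m\to\infty$ and $n/N\to\lambda\in(0,1)$.*

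*Existence and consistency.* Let $p^\circ$ be obtained by deleting the factor $f(y-t)$, and let $\Lambda^\circ$ be its likelihood. This is the kernel of the experiment that records only $V$ and whether $Y$ was lost. Like the shifted uniform kernel in [11], it satisfies (3.1) and (3.2). Indeed, the masses $\gamma\{(t,\tau):v-1<t<v\}$, for $\tau=0,1$, are continuous at a given $\gamma$ for all but countably many $v$, and their values for almost all $v$ determine $\gamma$.

Clearly $p\le p^\circ$. Conversely, given a sample and $z=(t,\tau)$, there is a point $z'=(t',\tau)$ with $p(x_i\mid z')\ge p^\circ(x_i\mid z)$ for all $i$. It suffices to take $t'$ close to $t$ in the dense open set $\bigcap_i(y_i-G)$. There are only finitely many vectors $(p^\circ(x_i\mid z))_{i\le m}$, so (E) holds and $\sup\Lambda=\sup\Lambda^\circ$. By Lemma 2.1,

$$\Lambda^\circ(\tilde\eta)\ge\Lambda(\tilde\eta)\ge e^{-n}\sup\Lambda^\circ.$$

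Lemma 3.2 for $p^\circ$ now gives consistency if $n=o(m)$, including $n=0$. The case $m=o(n)$ was proved in Section 3.

*Inconsistency.* Put $z_\tau=(0,\tau)$ and $\theta=\tilde\eta([0,1]\times\{1\})$. Suppose that $\tilde\eta\Rightarrow\eta$ along a sequence with $n/N\to\lambda\in(0,1)$. Then $\theta\to\frac12$.

All $V_i$ lie in $(0,1)$. Let $v_*$ be their minimum. For $t\ge v_*$ we have $D(t,1)<D(z_1')\le N$, so these points carry no mass. If $m_1$ is the number of lost measurements, it follows that for $t<v_*$

$$D(t,1)=\tfrac12D(t,0)+m_1/\theta. \tag{4.7}$$

Here $m_1/m\to\frac14$, so $m_1/(N\theta)\to(1-\lambda)/2$. Thus $D(t,1)/N\le1-\lambda/2+o(1)$ uniformly in $t<v_*$. By Lemma 2.1 the whole mass $\theta$ is eventually at $z_1$.

Equality in (2.1) at $z_1$, combined with (4.7) and $n_{z_1}/(N\theta)\to\lambda$, gives $D(z_0)/N\to1-\lambda$. Equality at $z_0$ then gives $\tilde\eta\{z_0\}\to\frac12$. So the mass outside $\{z_0,z_1\}$ tends to zero. For each rational $\varepsilon>0$ we therefore have, eventually, $\tilde p(X_i)\le f(Y_i)+\varepsilon$ at all complete observations. At these observations $p(X_i\mid z_0')=1$, and the strong law yields

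$$1\ge\liminf\frac{D(z_0')}N\ge\frac34(1-\lambda)\int_{\mathbb R}\frac{f(y)}{f(y)+\varepsilon}\,dy.$$

The integral tends to infinity as $\varepsilon\downarrow0$, a contradiction. ∎

## 5. Sieves

A *sieve* is a family of sets $\mathscr H_{m,n}\subset\mathscr H$ that contain $\hat\eta_n$ and depend only on $m$, $n$ and $Z_1,\dots,Z_n$. Theorem 3.2 of [11] asserts, under the conditions of the consistency theorem there, that any estimators $\eta^*_{m,n}$ with

$$L(\eta^*_{m,n})\ge c\sup_{\gamma\in\mathscr H_{m,n}}L(\gamma)\quad\text{for a fixed }c>0 \tag{5.1}$$

are strongly consistent as $m,n\to\infty$. The argument compares the estimator with a convex combination of itself and $\hat\eta_n$, which need not belong to the sieve. What is needed in general is an integrability condition like that of [4], with the empirical distribution in place of the true one. For necessary conditions of a related kind in one-sample problems, see Perlman [7].

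**Theorem 5.1.** *Assume (3.1) and (3.2), and let $\mathscr Z$ have at least two points. Then (5.1) implies $\eta^*_{m,n}\Rightarrow\eta$ almost surely as $\min(m,n)\to\infty$, for every sieve, if and only if for some $r$*

$$\int\log\frac{F(x)}{p(x\mid\hat\eta_r)}\,dP_\eta(x)<\infty\quad\text{with positive probability}. \tag{5.2}$$

*Proof. Sufficiency.* Choose $C$ so that the integral in (5.2) is at most $C$ with probability $\pi>0$. Split $Z_1,Z_2,\dots$ into blocks of length $r$. Call a block good if the integral formed with its empirical distribution is at most $C$. Let $\ell_1,\ell_2,\dots$ be the integrands for the successive good blocks. They are independent, identically distributed, nonnegative random functions.

Let $M(x)$ be the supremum over $k$ of the $\lceil k/2\rceil$th smallest of $\ell_1(x),\dots,\ell_k(x)$. If $M(x)>s$, then $k^{-1}\sum_{j\le k}1\{\ell_j(x)>s\}>\frac12$ for some $k$. By Doob's maximal inequality for the reversed martingale of averages, this has probability at most $2\Pr(\ell_1(x)>s)$. Hence $E\int M\,dP_\eta\le2C$.

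Almost surely, for large $n$, the first $n$ observations contain at least $\pi n/(2r)$ good blocks. At each $x$, at least half of them have $\ell_j(x)\le M(x)$. Therefore

$$p(x\mid\hat\eta_n)\ge\tfrac\pi4F(x)e^{-M(x)}.$$

So, almost surely, $\log(F/\underline p_k)$ is $P_\eta$-integrable for large $k$.

Repeat the proof of Lemma 3.2 with the functions $\log(\underline p_k/\bar p_k)$, which now have an integrable lower bound. For any open neighbourhood $U$ of $\eta$ this gives $k$ and $\varepsilon>0$ such that, for large $m$ and all $n\ge k$,

$$\Lambda(\hat\eta_n)\ge\prod_{i=1}^m\underline p_k(X_i)\ge e^{\varepsilon m}\sup_{\gamma\notin U}\Lambda(\gamma),$$

with the product positive. Since $\hat\eta_n$ maximizes $\prod_j\gamma\{Z_j\}$, (5.1) implies $\Lambda(\eta^*_{m,n})\ge c\Lambda(\hat\eta_n)$. Thus eventually $\eta^*_{m,n}\in U$.

*Necessity.* Choose $z^*$ with $\eta\{z^*\}\le\frac12$. The set $\mathscr H'=\{\gamma:\gamma\{z^*\}\ge\frac34\}$ is closed and does not contain $\eta$. Take $\mathscr H_{m,n}=\mathscr H'\cup\{\hat\eta_n\}$.

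Suppose (5.2) fails for every $r$. Given the $Z_j$, for each $n$ the variables $\log(F(X_m)/p(X_m\mid\hat\eta_n))$, $m\geq1$, are independent and identically distributed with infinite mean. By the second Borel–Cantelli lemma there are infinitely many $m$ for which some $z$ satisfies $p(X_m\mid z)>9^{m+n}p(X_m\mid\hat\eta_n)$. For these $m$,

$$L\big(\tfrac34\delta_{z^*}+\tfrac18\hat\eta_n+\tfrac18\delta_z\big)\ge(9/8)^{m+n}L(\hat\eta_n).$$

Hence along a sequence with $m,n\to\infty$ the supremum in (5.1) equals the supremum over $\mathscr H'$. There (5.1) holds with $c=\frac12$ for an element of $\mathscr H'$. ∎

*Note.* For the normal location kernel $p(x\mid z)=\phi(x-z)$ on $\mathscr Z=\mathbb R$, the integrand in (5.2) is continuous and asymptotic to $x^2/2$ as $|x|\to\infty$. The assertion of [11, Theorem 3.2] therefore holds for this kernel if and only if $\int z^2\,d\eta(z)<\infty$, although its hypotheses hold for every $\eta$.

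*Note.* Condition (5.2) is not needed if the sieve is convex and $\eta^*_{m,n}$ belongs to it and has positive likelihood. In that case (3.3) applies directly. This covers maximization over a grid of support points, the application that motivates the theorem in [11], whenever the maximum is positive.
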